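# The Critical BBP Law for a Doubly Sparse Deformed Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint law of the top eigenvalues and eigenvector overlaps inside the Baik–Ben Arous–Péché (BBP) window for the doubly sparse spiked Wigner model. The noise may have any density $n^{-1+\varepsilon}\le q\le 1/4$, and the spike any density $p\gg1/n$. The model undergoes the same transition as the spiked Gaussian ensemble, but at a random threshold. For a unit spike, the threshold has Gaussian fluctuations of order $(n^2pq)^{-1/2}$, up to errors negligible in the window. Consequently, for a deterministic signal strength, the classical critical law holds if and only if $pq\gg n^{-4/3}$. At $pq\asymp n^{-4/3}$ it is replaced by a Gaussian mixture of critical laws. Below that scale, the top eigenvalue converges to the squared positive part of a Gaussian. The main ingredient is an edge local law for sparse matrices that loses no factor $n^{\varepsilon}$.

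## 1 Introduction

### 1.1 Overview

**Spiked Random Matrix Models.** A basic model for principal component analysis is $X=\theta vv^T+H$, where $v$ is a unit vector and $H$ is noise with spectrum close to $[-2,2]$. For Wigner noise, the top eigenvalue of $X$ stays at $2$ when $\theta\le1$. When $\theta>1$ it moves to $\theta+1/\theta$, and its eigenvector has squared overlap $1-1/\theta^2$ with $v$ [Pec06, CDF09, BN11].

**The Critical Window.** The theorem of Baik, Ben Arous and Péché [BBP05] goes beyond such laws of large numbers and describes the transition in distribution. For noise from the Gaussian Orthogonal Ensemble (GOE), the transition takes place at $\theta=1+wn^{-1/3}$. There the top eigenvalues fluctuate on the scale $n^{-2/3}$, with laws found by Bloemendal and Virág [BV13, BV16]; see also [Mo12]. The squared overlaps are random and of order $n^{-1/3}$. These laws govern tests and confidence intervals for weak signals [BGS25].

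**Doubly Sparse PCA.** Dumitriu, Flynn and Wang [DFW26a] proved the law of large numbers when only a fraction $q$ of the noise entries and a fraction $p$ of the spike entries are nonzero. They need $nq\gg\log n$ and $np\to\infty$, and no condition linking $p$ to $q$. Their error bounds are much larger than $n^{-1/3}$, which leaves the following question.

> *What happens at the transition itself when the spike and the noise are both sparse?*

We answer it whenever $nq$ grows polynomially. At this resolution the two sparsities do interact, through their product.

**Informal Result.** For a unit spike, the window is centered at a deterministic value $\theta_c=1+\frac{3\mu_4}{2nq}+\cdots$, where $\mu_4$ is the fourth moment of the noise weights. With $Z$ a standard Gaussian, there are three regimes.

| Sparsity | Width of the window | Top eigenvalue, measured from the edge |
|---|---|---|
| $pq\gg n^{-4/3}$ | $n^{-1/3}$ | critical law with parameter $w$ |
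| $pq\asymp n^{-4/3}$ | $n^{-1/3}$ | critical law with random parameter $w+\sigma Z$ |
| $pq\ll n^{-4/3}$ | $(n^2pq)^{-1/2}$ | $(w+Z)_+^2$ |

A spike on $np$ vertices touches about $n^2pq$ noise entries. Their total squared weight has relative fluctuations of order $(n^2pq)^{-1/2}$, and the threshold moves by the same amount. The last two regimes require both $p$ and $q$ to be $o(n^{-1/3})$, so they occur only in the doubly sparse model.

**Method.** We need the resolvent to precision $o(n^{-1/3})$ at distance $n^{-2/3}$ from a random spectral edge. The known local laws miss this precision by a factor $n^\varepsilon$. We show that near the edge all corrections due to sparsity are affine functions of the Stieltjes transform, with coefficients that do not depend on the spectral parameter. These coefficients need not be computed. They are determined by two mesoscopic points, where the known law is accurate enough.

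### 1.2 Literature Review

**Critical Spikes.** For dense Wigner noise, Knowles and Yin [KY13] describe the eigenvalues on both sides of the window. Bykhovskaya, Gorin and Sodin [BGS25], building on [AW15], express the critical law through a random meromorphic function, the Airy–Green function. Bao, Wang and Zhu [BWZ26] use it to find the critical overlaps for Gaussian ensembles. We take from these works the idea of passing to the limit in the eigenvalue equation.

**Random Matrix Theory Tools.** The local semicircle law for sparse matrices is from [EKYY13]. Polynomial self-consistent equations and the shifts of the edge were developed in [LS18, HLY20, HK21, Lee21]. This line of work led to the rigidity and edge universality theorem of Huang and Yau [HY22], which is our main external input. He, Huang and Wang [HHW25] proved that edge eigenvectors of sparse matrices are asymptotically Gaussian. We need this jointly with the eigenvalues and the vertex degrees, so we give a separate argument. Fluctuation averaging [EYY12] and the smallness of sums with an unmatched index [HK21] are also known ideas, and we prove the versions we use.

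**Similar Sparse Models.** The doubly sparse model is studied further in [DFW26b]. For inhomogeneous noise, [GLZ24, GHLZ26] prove the law of large numbers, and [GLZ24] finds the fluctuations of separated outliers in the Gaussian case. The bounded-degree case is treated by the replica method in [ASV25]. To our knowledge, the critical law was not known for sparse noise, even with a dense spike.

### 1.3 Notation

We write $(\lambda_j(X),u_j(X))$ for the eigenpairs of $X$ in decreasing order, and $(\lambda_\alpha,u_\alpha)$ for those of the noise $H$. We set $G(z)=(H-z)^{-1}$ and $m(z)=\frac1n\operatorname{tr}G(z)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. Square roots are principal, and $\Rightarrow$ denotes convergence in law.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $U\prec a$, or $U=O_\prec(a)$, if $|U|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$. We write $U=O_*(a)$ if for every $\varepsilon>0$ there is an event $\Omega$, holding w.o.p., with $\mathbb E|U|\mathbf 1_\Omega\le n^\varepsilon a$. Thus $O_\prec(a)O_*(b)=O_*(ab)$. All such bounds are uniform in the indices.

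## 2 Model Setup

### 2.1 The Spikes

Fix $r\ge1$. Let $V\in\mathbb R^{n\times r}$ be deterministic with orthonormal columns, and let $V_i\in\mathbb R^r$ be its $i$-th row. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, with entries in a fixed compact subset of $(0,\infty)$. Both may depend on $n$. When $r=1$ we write $v$ and $\theta$. The random spikes of [DFW26a] are treated by conditioning in Corollary 5.

### 2.2 The Noise

**Assumption 1 (Sparse Noise).** The symmetric matrices $W$ and $A$ are independent, and each has i.i.d. entries on and above the diagonal. The entries of $W$ have a fixed sub-Gaussian law with mean $0$, variance $1$ and fourth moment $\mu_4$. The entries of $A$ are $\mathrm{Ber}(q)$. With $d=nq$, we have $n^{\varepsilon_0}\le d\le n/4$ for some fixed $\varepsilon_0\in(0,1/3]$.

We follow [HY22] in giving the diagonal the same law as the other entries, whereas [DFW26a] gives it variance $2$.

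**Assumption 2 (Symmetry or Balance).** Either the law of $W_{12}$ is symmetric, or $\|V^T\mathbf 1\|=O(1)$.

Both assumptions are in force throughout. Nothing is assumed about the support of $V$.

### 2.3 The Model

We study
$$X=V\Theta V^T+H,\qquad H=\frac1{\sqrt{nq}}\,W\odot A .$$

The edge and the threshold come from a corrected version of the map $\theta\mapsto\theta+1/\theta$. Let $k_0$ be the fixed integer in Theorem 8 below. For a symmetric matrix $B$, let $\kappa_k(B)$ be the free cumulants of its empirical spectral measure, which are polynomials in the moments $\frac1n\operatorname{tr}B^k$. Define
$$\Phi_B(\theta)=\theta+\sum_{k=1}^{k_0}\kappa_k(B)\,\theta^{1-k},\qquad \mathcal L(B)=\min_{1/2\le\theta\le2}\Phi_B(\theta).$$
The *edge* is $\mathcal L=\mathcal L(H)$. Let $\bar\Phi$ be built in the same way from the expected moments of $H$. The *threshold* $\theta_c$ is the minimizer of $\bar\Phi$ on $[1/2,2]$. Lemma 9 shows that
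$$\theta_c=1+\frac{3\mu_4}{2d}+O(d^{-2}+n^{-1}). \tag{2.1}$$

The fluctuation of the weighted degree of vertex $i$ is $\delta_i=\sum_{j\ne i}(H_{ij}^2-\frac1n)$. Its variance is asymptotic to $\varsigma^2=(\mu_4-q)/d$. With $\gamma_1,\dots,\gamma_n$ independent standard Gaussians, set
$$\Xi_n=\varsigma\sum_i\gamma_iV_iV_i^T,\qquad s_n^2=\varsigma^2\sum_i\|V_i\|^4,\qquad \sigma_n=n^{1/3}s_n. \tag{2.2}$$
For $r=1$ we have $\Xi_n=s_nZ_n$, with $Z_n$ a standard Gaussian.

### 2.4 The Limit Laws

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, the limit of $n^{2/3}(\lambda_\alpha-2)$ for the GOE. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^r$, independent of this process. The *Airy–Green function* is
$$\mathcal G(\zeta)=\lim_{y=2^k\to\infty}\Big[\sqrt{\mathrm iy}\,I+\sum_\alpha g_\alpha g_\alpha^T\Big(\frac1{\mathfrak a_\alpha-\zeta}-\frac1{\mathfrak a_\alpha-\mathrm iy}\Big)\Big]. \tag{2.3}$$
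For a real symmetric $r\times r$ matrix $\mathbf w$, define $\Lambda_1(\mathbf w)\ge\Lambda_2(\mathbf w)\ge\cdots$ by requiring, for $x$ outside a discrete set,
$$\#\{j:\Lambda_j(\mathbf w)>x\}=\#\{\alpha:\mathfrak a_\alpha>x\}+n_-(\mathcal G(x)-\mathbf w). \tag{2.4}$$
Here $n_-$ counts negative eigenvalues. Section 6 shows that both definitions make sense.

For $r=1$, the point $\Lambda_j(w)$ is the unique solution of $\mathcal G(x)=w$ in $(\mathfrak a_j,\mathfrak a_{j-1})$, where $\mathfrak a_0=\infty$. In this case we compare the two sequences
$$\mathcal P_n=\Big(n^{2/3}(\lambda_j(X)-\mathcal L),\ n^{1/3}\langle u_j(X),v\rangle^2\Big)_{j\ge1},\qquad \mathrm{BBP}(w)=\Big(\Lambda_j(w),\ \frac1{\mathcal G'(\Lambda_j(w))}\Big)_{j\ge1},$$
in the sense of finite-dimensional distributions.

Our proofs also apply to the GOE, so these are the critical laws of the spiked GOE. In particular, $(\Lambda_j(\mathbf w))_j$ has the Bloemendal–Virág law, up to sign conventions.

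## 3 Main Results

Below, $Z$ is a standard Gaussian independent of $\mathcal G$.

**Theorem 1 (Doubly Sparse BBP: Random Threshold).** Let $r=1$. There is a random variable $\hat\theta=\hat\theta(H,v)$ such that, for every $w\in\mathbb R$, the choice $\theta=\hat\theta+wn^{-1/3}$ gives $\mathcal P_n\Rightarrow\mathrm{BBP}(w)$. Moreover, under a suitable coupling of $H$ and $Z_n$,
$$\hat\theta=\theta_c-\sum_iv_i^2\delta_i+o_{\mathbb P}(s_n+n^{-1/3})=\theta_c-s_nZ_n+o_{\mathbb P}(s_n+n^{-1/3}).$$

In the remaining results the signal strengths are deterministic.

**Theorem 2 (Doubly Sparse BBP: Critical Window).** Let $r=1$ and $w\in\mathbb R$.

(a) If $\sigma_n\to\sigma\in[0,\infty)$ and $n^{1/3}(\theta-\theta_c)\to w$, then $\mathcal P_n\Rightarrow\mathrm{BBP}(w+\sigma Z)$.

(b) We have $\mathcal P_n\Rightarrow\mathrm{BBP}(w)$ if and only if $\sigma_n\to0$ and $n^{1/3}(\theta-\theta_c)\to w$.

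**Theorem 3 (Doubly Sparse BBP: Wide Window).** Let $r=1$ and $n^{-1/3}\ll t_n\ll1$. Suppose $s_n/t_n\to\sigma\in[0,\infty)$ and $(\theta-\theta_c)/t_n\to w\in\mathbb R$. Then
$$\Big(\frac{\lambda_1(X)-\mathcal L}{t_n^2},\ \frac{\langle u_1(X),v\rangle^2}{t_n}\Big)\Rightarrow\big((w+\sigma Z)_+^2,\ 2(w+\sigma Z)_+\big).$$
When $\sigma_n\to\infty$, this applies with $t_n=s_n$ and $\sigma=1$.

**Theorem 4 (Several Spikes).** Suppose $n^{1/3}\Xi_n\Rightarrow\Xi$, and $n^{1/3}(\theta_a-\theta_c)\to w_a\in[-\infty,\infty]$ for each $a\le r$. Let $r_+$ be the number of $w_a$ equal to $+\infty$, and let $\mathcal I=\{a:w_a\in\mathbb R\}$. Then
$$\big(n^{2/3}(\lambda_{r_++j}(X)-\mathcal L)\big)_{j\ge1}\Rightarrow\Big(\Lambda_j\big(\operatorname{diag}(w_a)_{a\in\mathcal I}+\Xi_{\mathcal I\mathcal I}\big)\Big)_{j\ge1},$$
with $\Xi$ independent of $\mathcal G$. If $\mathcal I$ is empty, the limit is $(\mathfrak a_j)_j$.

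**Corollary 5 (Bernoulli-Sparse Spikes).** Let $x=\tilde v\odot b$, where $\tilde v$, $b$ and $H$ are independent. The entries of $\tilde v$ are i.i.d. and sub-Gaussian, with mean $0$, variance $1$ and fourth moment $\nu_4$. The entries of $b$ are i.i.d. $\mathrm{Ber}(p)$, with $1/n\ll p\le1/2$. Consider either normalization
$$X=\theta\frac{xx^T}{\|x\|^2}+H,\quad t_n^2=\frac{(\mu_4-q)\nu_4}{n^2pq},\qquad\text{or}\qquad X=\theta\frac{xx^T}{np}+H,\quad t_n^2=\frac{\nu_4-p}{np},$$
and put $v=x/\|x\|$.

- If $n^{1/3}t_n\to\sigma<\infty$ and $\theta=\theta_c+wn^{-1/3}$, then $\mathcal P_n\Rightarrow\mathrm{BBP}(w+\sigma Z)$.
- If $n^{1/3}t_n\to\infty$ and $\theta=\theta_c+wt_n$, then the conclusion of Theorem 3 holds with $\sigma=1$.

**Proof.** Condition on $x$. We have $v^T\mathbf 1=O_{\mathbb P}(1)$, and $np\sum_i v_i^4\to\nu_4$ in probability. In the first normalization $s_n/t_n\to1$. In the second, $s_n/t_n\to0$ and the effective strength is $\theta\|x\|^2/(np)=\theta(1+t_nZ_n')$, where $Z_n'$ is asymptotically standard Gaussian. Apply Theorems 2 and 3, using Skorokhod representations of these statistics of $x$ along subsequences. ∎

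So the crossover for a unit spike is at $pq\asymp n^{-4/3}$. In the second normalization, which is that of [DFW26a], the fluctuations of $\|x\|$ dominate and the crossover is at $np\asymp n^{2/3}$.

The edge can be computed from the data, so the theorems also describe a test.

**Corollary 6 (Distinguishability).** Let $r=1$ and $\mathcal T=n^{2/3}(\lambda_1(X)-\mathcal L(X))$. Without a spike, $\mathcal T\Rightarrow\mathfrak a_1$. In the setting of Theorem 2(a), $\mathcal T\Rightarrow\Lambda_1(w+\sigma Z)$. If $\sigma_n\to\infty$ and $\theta=\theta_c+ws_n$, the test $\{\mathcal T>\sigma_n\}$ has size tending to $0$ and power tending to $\mathbb P(Z\le w)$.

**Proof.** Lemma 9(a) gives $\mathcal L(X)=\mathcal L+O(1/n)$ w.o.p., and the first two claims follow from Lemma 9(b) and Theorem 2. In the last setting, Theorem 3 gives the lower bound on the power. On $\{\theta\le\hat\theta\}$, Theorem 1 and monotonicity in $\theta$ give $\mathcal T\le O_{\mathbb P}(1)$. This event has probability tending to $\mathbb P(Z>w)$, which gives the upper bound. ∎

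## 4 Future Directions

Our proof needs $nq\ge n^{\varepsilon_0}$, both to quote [HY22] and to gain a power of $n$ in the error terms. It does not cover the range $\log n\ll nq\le n^{o(1)}$, where [DFW26a] proves the law of large numbers. We expect the same three regimes there.

Assumption 2 excludes an unbalanced spike in skewed noise. In that case $\mathbb E\,v^TH^3v$ contains a term of order $(v^T\mathbf 1)^2/(n\sqrt d)$, so the threshold should acquire a further deterministic shift.

## 5 Preliminary Lemmas

Apart from two quoted theorems, we use only independence, invariance under relabeling of the vertices, and the moment conditions
$$\mathbb EH_{ij}=0,\qquad \mathbb EH_{12}^2=\frac1n,\qquad \mathbb EH_{12}^4=\frac{\mu_4}{nd},\qquad \mathbb E|H_{ij}|^k\le \frac{C_k}{n\,d^{k/2-1}}\quad(k\ge2). \tag{5.1}$$
The GOE satisfies these with $d=n$ and $q=1$. It also satisfies both quoted theorems, with $\tilde\mu$ the semicircle law [EYY12]. We fix
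$$\phi=n^{-\varepsilon_0/2},\qquad T=\phi^{-1/2},\qquad \Psi=n^{-1/3}T^{1/2},$$
so that $d^{-1/2}$, $n^{-1/6}$ and $\Psi$ are all at most $\phi$.

### 5.1 The Edge of the Sparse Wigner Matrix

**Theorem 7 ([EKYY13]).** We have $\|H\|\le3$ w.o.p. and $\max_{\alpha,i}|u_\alpha(i)|\prec n^{-1/2}$. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. Simultaneously for $|\operatorname{Re}z|\le3$ and $n^{-2/3}\le\operatorname{Im}z\le1$, all entries of $G(z)-m_{\rm sc}(z)I$ are $O_\prec(d^{-1/2}+(n\operatorname{Im}z)^{-1/2})$.

After rescaling, this also applies to minors with one or two vertices removed.

**Theorem 8 ([HY22]).** There are a fixed integer $k_0\ge4$ and a random probability measure $\tilde\mu$ with the following properties. W.o.p. its support is an interval $[-\tilde{\mathcal L},\tilde{\mathcal L}]\subset[-3,3]$, and its Stieltjes transform solves $1+z\tilde m+Q(\tilde m)=0$. Here $Q$ is a random even polynomial of degree at most $k_0$ with $Q(0)=0$. Moreover:

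1. $\sup_x|\#\{\alpha:\lambda_\alpha\le x\}-n\tilde\mu((-\infty,x])|\prec1$.
2. $(n^{2/3}(\lambda_\alpha-\tilde{\mathcal L}))_{\alpha\ge1}\Rightarrow(\mathfrak a_\alpha)_{\alpha\ge1}$.

Part 1 is their optimal rigidity theorem, written for the counting function. Their lower bound on the fourth cumulant holds because $\mu_4-3q\ge1/4$.

**Lemma 9.** The expansion (2.1) holds, and $\mathcal L-2\prec\phi^2$. Furthermore:

(a) If $B$ and $B'$ have bounded norm and $B-B'$ has bounded rank, then $|\mathcal L(B)-\mathcal L(B')|\le C/n$.

(b) The points $\mathfrak a^n_\alpha=n^{2/3}(\lambda_\alpha-\mathcal L)$ satisfy $(\mathfrak a^n_\alpha)_\alpha\Rightarrow(\mathfrak a_\alpha)_\alpha$.

(c) For $n^{-2/3}\le\eta=o(1)$,
$$m(\mathcal L+\mathrm i\eta)=-\frac1{\theta_c}+\sqrt{\mathrm i\eta}+O(\eta)+O_\prec\Big(\phi\sqrt\eta+\frac1{n\eta}\Big).$$

**Proof.** By interlacing, the moments of $B$ and $B'$ differ by $O(1/n)$. This gives (a).

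Expand $\frac1n\mathbb E\operatorname{tr}H^k$ over shapes of closed walks. By (5.1), walks whose graph is not a tree contribute $O(1/n)$. Up to the same error, a tree walk contributes $1$ if every edge is used twice, and $\mu_4/d$ if one edge is used four times and the others twice. All other tree walks contribute $O(d^{-2})$. Grouping steps by edge identifies the first two types with the noncrossing partitions having those block sizes. Hence the cumulants in $\bar\Phi$ are $\kappa_2=1$, $\kappa_4=\mu_4/d$ and otherwise zero, up to $O(d^{-2}+n^{-1})$. This gives (2.1).

Changing one row and column of $H$ changes $\operatorname{tr}f(H)$ by $O(1)$ when $f$ has bounded variation. McDiarmid's inequality and $\|H\|\le3$ then show that the moments of $H$ are within $O_\prec(n^{-1/2})$ of their means. So $\Phi_H$ is an $O_\prec(\phi^2)$ perturbation of $\theta+1/\theta$.

The equation in Theorem 8 says that the free cumulants of $\tilde\mu$ vanish beyond order $k_0$, and that the function $\tilde\Phi$ built from them satisfies $\tilde\Phi(-1/\tilde m(z))=z$. By part 1, the coefficients of $\tilde\Phi$ and $\Phi_H$ differ by $O_\prec(1/n)$. Thus $\tilde\Phi$ has a nondegenerate minimum at some $\tilde\theta=\theta_c+O_\prec(n^{-1/2})$, and increases to the right of it. The rightmost singularity of $\tilde m$ is therefore $\tilde{\mathcal L}=\tilde\Phi(\tilde\theta)=\mathcal L+O_\prec(1/n)$, which gives (b).

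Since $\tilde\Phi''(\tilde\theta)=2+O_\prec(\phi^2)$, inversion near $\tilde\theta$ gives
$$\tilde m(z)=-1/\tilde\theta+(1+O_\prec(\phi^2))\sqrt{z-\tilde{\mathcal L}}+O(|z-\tilde{\mathcal L}|).$$
Part 1 and integration by parts give $m-\tilde m\prec1/(n\eta)$. As $n^{-1/2}\le\phi\sqrt\eta$, part (c) follows. ∎

### 5.2 Resolvent Bounds at a Random Edge

Let $n^{-2/3}\le\eta=o(1)$ be deterministic. Put $z=\mathcal L+\mathrm i\eta$, $G=G(z)$, $m=m(z)$ and $\chi=z+m$.

Since $z$ depends on every row of $H$, we evaluate each minor at its own edge. For $|S|\le2$, let $H^{(S)}$ be $H$ with the rows and columns in $S$ set to zero. Let $G^{(S)}(\cdot)$ be the resolvent of the corresponding minor, padded with zeros. Set
$$z^S=\mathcal L(H^{(S)})+\mathrm i\eta,\qquad G^S=G^{(S)}(z^S),\qquad m^S=\tfrac1n\operatorname{tr}G^S .$$
These are independent of the rows in $S$.

Let $h_i$ be the $i$-th column of $H$, and let $\mathbb E_i$ integrate over it. For a complex symmetric matrix $B$, put
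$$\mathsf D_i(B)=\sum_{j\ne i}\Big(H_{ij}^2-\frac1n\Big)B_{jj},\qquad \mathsf F_i(B)=\sum_{j\ne l;\ j,l\ne i}H_{ij}B_{jl}H_{il}.$$
If $B$ is independent of $h_i$, then (5.1) and Rosenthal's inequality give
$$\mathbb E_i|\mathsf D_i(B)|^2\le\frac C{nd}\sum_j|B_{jj}|^2,\qquad \mathbb E_i|\mathsf F_i(B)|^2\le\frac2{n^2}\|B\|_F^2,\qquad \mathsf D_i(B)\prec\phi\max_j|B_{jj}|. \tag{5.2}$$
We write
$$D_i=\mathsf D_i(G^i)-H_{ii},\qquad F_i=\mathsf F_i(G^i),\qquad \xi_i=D_i+F_i .$$
Using $G^{ij}$ in place of $G^i$ defines $D_i^j$, $F_i^j$ and $\xi_i^j$, which are independent of $h_j$.

All these variables have polynomially bounded moments, since $\|G^S\|\le1/\eta$. Bounds that hold w.o.p. may therefore be used inside expectations and partial expectations. We omit the resulting errors, which are smaller than any power of $n$.

**Lemma 10.** (a) Let $|S|\le2$ and $i\notin S$. W.o.p. the entries of $G^S$ are bounded and $\operatorname{Im}m^S\le C(\operatorname{Im}m+n^{-1/3})$. Also,
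$$G^S_{ii}=-1+O(\sqrt\eta)+O_\prec(\phi),\qquad \operatorname{Im}G^S_{ii}\prec\operatorname{Im}m^S\prec\sqrt\eta,\qquad \|G^Se_i\|^2\prec\eta^{-1/2}\le n^{1/3}.$$

(b) Let $|S|\le1$, $j\notin S$ and $\mathsf g=G^Se_j$. Then $G^S-G^{Sj}=\mathsf g\mathsf g^T/\mathsf g_j+E$, where
$$E_{ab}\prec n^{-2/3},\qquad \|Ee_a\|^2\prec n^{-1/3},\qquad \|E\|_F^2\le\frac{C\operatorname{Im}m^{Sj}}{n\eta^3}\ \text{ w.o.p.}$$

(c) We have $\|G^ih_i\|^2\prec n^{1/3}$, and w.o.p.
$$-\frac1{G_{ii}}=\chi+\xi_i+\rho_i,\qquad |\rho_i|\le C\,\frac{\operatorname{Im}G_{ii}+\operatorname{Im}m^i}{n\eta}\prec n^{-2/3}. \tag{5.3}$$
Likewise, $-1/G^j_{ii}=z^j+m^j+\xi_i^j+O_\prec(n^{-2/3})$.

**Proof.** By Lemma 9(a), w.o.p. all the points $z^S$ are within $C/n\ll\eta$ of each other. Their distances to any real number are therefore comparable. Part (a) follows from Theorem 7, Lemma 9, interlacing, and the Ward identity $\|G^Se_i\|^2=\operatorname{Im}G^S_{ii}/\eta$.

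In (b), the formula for removing a vertex gives $E=(z^S-z^{Sj})\,G^{(Sj)}(z^S)\,G^{Sj}$. The bounds follow from (a), the Cauchy–Schwarz inequality, and $\|G^{Sj}\|\le1/\eta$.

For (c), the Schur complement formula gives the identity in (5.3) with
$$\rho_i=m^i-m+(z-z^i)\,h_i^TG^{(i)}(z)G^ih_i .$$
For $l\ne i$ we have
$$G_{il}=-G_{ii}\,(G^{(i)}(z)h_i)_l . \tag{5.4}$$
So $\|G^{(i)}(z)h_i\|^2$ and $\|G^ih_i\|^2$ are at most $C\operatorname{Im}G_{ii}/\eta$. The difference $m-m^i$ is bounded by taking the trace in (b), with $|\operatorname{tr}E|\le C\operatorname{Im}m^i/\eta$. The same argument applies to $H^{(j)}$. ∎

### 5.3 A Local Law Without Loss

In this subsection $\eta=yn^{-2/3}$ with $1\le y\le4T$, and
$$Y=Y(y)=n^{1/3}\big(m+1/\theta_c\big).$$

**Proposition 11.** For large $n$ and all $1\le y\le T$, we have $\mathbb E|Y(y)-\sqrt{\mathrm iy}|\le Cy^{-5/6}$.

Write $\Delta U=U(y)-U(T)$ for increments and $[U]=\frac1n\sum_iU_i$ for averages. Fix $K$ with $\phi^K\le1/n$.

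Integrating $|\partial_\eta G^S_{ab}|\le\|G^Se_a\|\|G^Se_b\|\prec\eta^{-1/2}$ gives $\Delta G^S_{ab}\prec\Psi$. Then (5.2) and (5.3) give
$$\chi-1,\ \xi_i,\ D_i,\ F_i\prec\phi,\qquad \Delta\xi_i\prec\Psi,\qquad \Delta D_i\prec\phi\Psi, \tag{5.5}$$
and the same bounds hold for $\xi_i^j$, $D_i^j$ and $F_i^j$.

Next let $\mathsf g=G^ie_j$. By Lemma 10(b), the entry $(G^i-G^{ij})_{ll}$ is $O_\prec(|\mathsf g_l|+n^{-2/3})$, and its increment is $O_\prec(\Psi|\mathsf g_l(y)|+\Psi|\mathsf g_l(T)|+n^{-2/3})$. Since $\|\mathsf g\|^2/n\prec n^{-2/3}$, the bounds (5.2) give
$$\|F_i-F_i^j\|_2\prec n^{-2/3},\qquad \|D_i-D_i^j\|_2\prec\phi n^{-1/3},\qquad \|\Delta(D_i-D_i^j)\|_2\prec\phi\Psi^2. \tag{5.6}$$

We also need two expansions for odd moments. For distinct $i,j,l$ and $k\le K$,
$$\begin{aligned}\mathbb E_i\,H_{ij}D_i^k&=\frac1n\sum_{a=1}^Kc_a(G^i_{jj})^a+O_\prec(n^{-2}),\\ \mathbb E_i\,H_{ij}H_{il}D_i^k&=\frac1{n^2}\sum_{a,b=1}^Kc_{ab}(G^i_{jj})^a(G^i_{ll})^b+O_\prec(n^{-3}),\end{aligned} \tag{5.7}$$
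where $c_a,c_{ab}\prec\phi$ do not depend on $j$ or $l$. For the first, write $D_i=D'+H_{ij}^2G^i_{jj}$, with $D'$ independent of $H_{ij}$, and expand the power. Then use $\mathbb EH_{ij}=0$, $\mathbb EH_{ij}^{2a+1}=O(\phi/n)$, and $\mathbb E_i(D')^s=\mathbb E_iD_i^s+O_\prec(1/n)$. For the second, split off both entries.

The next lemma controls the sums produced by (5.7).

**Lemma 12.** For $1\le a\le K$ and each $l$, the sum $R_a(l)=\frac1n\sum_{j\ne l}G_{jl}G_{jj}^a$ is $O_*(n^{-2/3})$.

**Proof.** Put $b_j=(G^jh_j)_l$, so that $\|b_j\|_2\prec n^{-1/3}$. By (5.4), (5.3) and Lemma 10,
$$G_{jl}=-G_{jj}b_j+O_\prec(n^{-2/3}),\qquad G_{jj}=-(\chi+D_j)^{-1}+O_\prec(|F_j|+n^{-2/3}).$$
Also $\mathbb E|b_jF_j|\prec n^{-2/3}$. Expanding in powers of $D_j$ gives
$$|R_a(l)|\le C\sum_{k=0}^K|U_k|+O_*(n^{-2/3}),\qquad U_k=\frac1n\sum_{j\ne l}b_jD_j^k .$$

We apply fluctuation averaging (Lemma 18) to $U_k$. For $t\notin\{j,l\}$, let $b_j^t=(G^{jt}h_j)_l$. By exchangeability and the Ward identity, $\mathbb E|G^j_{tl}|^2\prec n^{-2/3}$. Lemma 10(b) then gives
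$$\|b_j-b_j^t\|_2^2=\tfrac1n\mathbb E\|(G^j-G^{jt})e_l\|^2\prec n^{-4/3}.$$
The quantity $\|b_j(D_j-D_j^t)\|_2^2$ is the same for all $l\notin\{j,t\}$. Averaging over $l$ replaces $|b_j|^2$ by at most $\|G^jh_j\|^2/(n-2)\prec n^{-2/3}$, so by (5.6) this quantity is also $O_\prec(n^{-4/3})$. Hence $\|b_jD_j^k-b_j^t(D_j^t)^k\|_2\prec n^{-2/3}$, and
$$U_k=\frac1n\sum_{j\ne l}\mathbb E_j\,b_jD_j^k+O_*(n^{-2/3}).$$

Use the first line of (5.7), and replace $G^j$ by $G$ with Lemma 10(b). This gives
$$\mathbb E_j\,b_jD_j^k=\sum_{a}c_aR_a(l)+O_\prec(n^{-1/3}|G_{jl}|+n^{-2/3}).$$
The error averages over $j$ to $O_\prec(n^{-2/3})$. Therefore
$$\max_a|R_a(l)|\le O_\prec(\phi)\max_a|R_a(l)|+O_*(n^{-2/3}),$$
and the first term on the right can be absorbed into the left side. ∎

We now derive the self-consistent equation. Define
$$J=\frac1n\sum_i\mathbb E_iF_i^2\prec n^{-2/3},\qquad \mathcal E=n^{2/3}\big([\rho]+[F]-J\big).$$

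**Lemma 13.** There is a complex random variable $\beta$, not depending on $y$, such that
$$\Delta(Y^2-\mathrm iy)=\beta\,\Delta Y+\Delta\mathcal E+O_*(1/T).$$

**Proof.** Let $N_k=[\xi^k]$ and $M_s=\frac1n\sum_iG_{ii}^s$.

*Averaging the increments.* For $k\ge2$, write $\xi_i^k-(\xi_i^j)^k=(\xi_i-\xi_i^j)\Sigma$. By (5.5), $\Sigma\prec\phi$ and $\Delta\Sigma\prec\Psi$. By (5.6), the increment of this product has $L^2$ norm $O_\prec(\phi\Psi^2)$. Apply Lemma 18 to $\Delta(\xi_i^k)$, to $\Delta D_i$ and to $F_i$. Since $\mathbb E_iD_i=\mathbb E_iF_i=0$, we obtain $[F]=O_*(n^{-2/3})$ and
$$\Delta N_1=\Delta[F]+O_*(\phi\Psi^2),\qquad \Delta N_k=\frac1n\sum_i\Delta\mathbb E_i\xi_i^k+O_*(\phi\Psi^2)\quad(k\ge2). \tag{5.8}$$

*Partial expectations.* For $2\le k\le K$, the binomial theorem gives
$$\mathbb E_i\xi_i^k=\mathbb E_iD_i^k+k\,\mathbb E_iF_iD_i^{k-1}+\mathbf 1_{k=2}\,\mathbb E_iF_i^2+O_\prec(\phi n^{-2/3}).$$
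By the second line of (5.7), Lemma 10(b) and Lemma 12,
$$\mathbb E_iF_iD_i^{k-1}=\sum_{a,b}c_{ab}\,\frac1n\sum_lG_{ll}^bR_a(l)+O_\prec(\phi n^{-2/3})=O_*(\phi n^{-2/3}).$$

Under $\mathbb E_i$, the variable $D_i$ is a centered sum of independent terms. For $s\ge2$, its $s$-th cumulant is $O(d^{1-s})\frac1n\sum_j(G^i_{jj})^s+O(1/n)$, where both $O$-terms are deterministic. Also $\frac1n\sum_j(G^i_{jj})^s=M_s+O_\prec(n^{-2/3})$. So there are deterministic polynomials $P_k$ with bounded coefficients such that
$$\Delta N_k=d^{-1}\Delta P_k(M_2,\dots,M_K)+\mathbf 1_{k=2}\,\Delta J+O_*(\phi\Psi^2). \tag{5.9}$$

*Closing the system.* Expanding (5.3) gives
$$M_s=(-1)^s\sum_{k=0}^K\binom{-s}k\chi^{-s-k}N_k+O_\prec(n^{-2/3}).$$
The increments of $\chi$, $N_k$ and $M_s$ are $O_\prec(\Psi)$, so linearizing at $y=T$ costs $O_\prec(\Psi^2)$. Moreover, $\Delta\chi=\Delta m+O(\Psi^2)$ and $\Delta N_1=O_*(\Psi^2)$. Up to $O_*(\Psi^2)$, each $\Delta P_k$ is therefore a linear combination of $\Delta m,\Delta N_2,\dots,\Delta N_K$. The coefficients are bounded w.o.p. and do not depend on $y$.

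Thus (5.9) is a linear system for $\Delta N_2,\dots,\Delta N_K$ with matrix $I+O(1/d)$. Its solution is
$$\Delta N_k=\beta_k\Delta m+\mathbf 1_{k=2}\,\Delta J+O_*(\phi\Psi^2),\qquad 2\le k\le K, \tag{5.10}$$
where the $\beta_k$ do not depend on $y$.

*The equation.* By (5.3), $1+\chi G_{ii}=(\xi_i+\rho_i)/(\chi+\xi_i+\rho_i)$. Averaging over $i$ gives
$$1+zm+m^2=[\rho]-\sum_{k=1}^K(-\chi)^{-k}N_k+O_\prec(\phi\Psi^2).$$
By (5.5) and (5.8), $\Delta N_k=O_*(\phi\Psi)$ for all $k\ge1$. Hence
$$\Delta(\chi^{-k}N_k)=\chi(T)^{-k}\Delta N_k-k\chi(T)^{-k-1}N_k(T)\,\Delta m+O_*(\phi\Psi^2).$$
Insert (5.8) and (5.10), and use $\chi(T)=1+O_\prec(\phi)$. For some $\beta'$ that does not depend on $y$, we get
$$\Delta(1+zm+m^2)=\beta'\Delta m+n^{-2/3}\Delta\mathcal E+O_*(\phi\Psi^2).$$

Finally, since $m=-1+O_\prec(\phi)$, the quantity $1+zm+m^2$ equals $n^{-2/3}(Y^2-\mathrm iy)+O_\prec(\phi\Psi^2)$ plus an affine function of $Y$ whose coefficients do not depend on $y$. The lemma follows from $n^{2/3}\phi\Psi^2=1/T$. ∎

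The term $\mathcal E$ must be bounded with no factor $n^\varepsilon$.

**Lemma 14.** We have $\mathbb E|\mathcal E|\le C(1+\|Y\|_2)/y$.

**Proof.** Note that $n\eta=n^{1/3}y$, and that $\operatorname{Im}m^S\le Cn^{-1/3}(1+|Y|)$ w.o.p. The bound for $[\rho]$ follows from (5.3). The bound for $J$ follows from $\mathbb E_i|F_i|^2\le2\operatorname{Im}m^i/(n\eta)$.

For $[F]$, Lemma 18, the bounds (5.2) and Lemma 10(b) give
$$\|[F]\|_2^2\le\frac{\|F_1\|_2^2}n+C\,\frac{\mathbb E(\operatorname{Im}G^1_{22})^2}{(n\eta)^2}+C\,\frac{\mathbb E\operatorname{Im}m^{12}}{(n\eta)^3}.$$
Let $B=\operatorname{Im}G^{12}\succeq0$. The Schur complement formula gives $\operatorname{Im}G^1_{22}\le C(\eta+h_2^TBh_2)$ w.o.p. Since $B_{ll}\prec\operatorname{Im}m^{12}$ and $d\ge n^{\varepsilon_0}$, we have w.o.p.
$$\mathbb E_2(h_2^TBh_2)^2\le3\Big(\frac{\operatorname{tr}B}n\Big)^2+\frac C{nd}\sum_lB_{ll}^2\le4(\operatorname{Im}m^{12})^2 .$$
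Also $\eta\le n^{-1/3}$, $\|F_1\|_2^2/n\prec n^{-5/3}$ and $y\le4n^{1/12}$. So each of the three terms is at most $Cn^{-4/3}(1+\|Y\|_2)^2/y^2$. ∎

**Proof of Proposition 11.** For $y\in\{T,4T\}$, Lemma 9(c) gives $Y=\sqrt{\mathrm iy}+O_\prec(1/T)$. At these two points we therefore have $Y^2-\mathrm iy\prec T^{-1/2}$ and, by Lemma 14, $\mathcal E=O_*(T^{-1/2})$.

Apply Lemma 13 with $y=4T$. Since $|\Delta Y|\ge\sqrt T/2$ w.o.p., we find $\beta=O_*(1/T)$.

Now apply it with $1\le y\le T$. Here $\Delta Y\prec\sqrt T$, so $Y^2-\mathrm iy=\mathcal E+O_*(T^{-1/2})$. By Lemma 14,
$$\mathbb E|Y^2-\mathrm iy|\le C(1+\|Y\|_2)/y+T^{-1/3}.$$
This implies $\|Y\|_2\le C\sqrt y$, and then $\mathbb E|Y^2-\mathrm iy|\le Cy^{-1/3}$. Since $\operatorname{Im}Y>0$, we have $|Y+\sqrt{\mathrm iy}|\ge\sqrt{y/2}$. Dividing by this factor completes the proof. ∎

### 5.4 Joint Gaussianity of Eigenvectors and Degrees

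From now on we assume $\|V^T\mathbf 1\|=O(1)$. This loses no generality. If $W_{12}$ is symmetric, choose a diagonal sign matrix $\Sigma$ with $\|V^T\Sigma\mathbf 1\|^2\le r$, which is possible because $r$ is the mean over uniform signs. Replacing $(H,V)$ by $(\Sigma H\Sigma,\Sigma V)$ preserves the law of $H$ and every quantity in Theorems 1–4.

Put $C_i=V_iV_i^T-I/n$. Then $\sum_iC_i=0$ and $\sum_i\|C_i\|_F^2\le\sum_i\|V_i\|^4\le r$. We choose the eigenbasis of $H$ uniformly at random, so in particular its signs are random.

**Lemma 15.** On an enlarged probability space there are standard Gaussian vectors $g_1^n,g_2^n,\dots\in\mathbb R^r$ and $\gamma\in\mathbb R^n$, independent of each other and of the spectrum of $H$, such that for each fixed $\alpha$,
$$\sqrt n\,V^Tu_\alpha=g^n_\alpha+o_{\mathbb P}(1),\qquad \sum_iC_i\delta_i=\Xi_n+o_{\mathbb P}(s_n+n^{-1/3}).$$
Here $\Xi_n$ is built from $\gamma$ as in (2.2).

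**Proof.** Fix $k$ and let $\omega_i=(\sqrt nu_1(i),\dots,\sqrt nu_k(i),\delta_i/\varsigma)$. Given the spectrum, these vectors are exchangeable.

*Removing two vertices.* Let $S=\{1,2\}$, and let $(\lambda'_\alpha,u'_\alpha)$ be the eigenpairs of the minor, padded with zeros. Setting the coordinates in $S$ to zero changes the Rayleigh quotient of a unit vector in $\operatorname{span}(u_1,\dots,u_\alpha)$ by $O_\prec(1/n)$, by Theorem 7. Hence $0\le\lambda_\alpha-\lambda'_\alpha\prec1/n$ for fixed $\alpha$.

Let $P$ and $P'$ project onto the top $\alpha$ eigenvectors of $H$ and of the minor. Then
$$\tfrac12(\lambda_\alpha-\lambda_{\alpha+1})\|P-P'\|_F^2\le\operatorname{tr}H(P-P')\prec1/n .$$
The Airy points are distinct, so with probability tending to one $\|u'_\alpha-\iota_\alpha u_\alpha\|\le n^{-1/7}$ for all $\alpha\le k$. On this event the signs $\iota_\alpha$ are independent and uniform given $H$.

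Take $\eta=n^{-2/3}$. Applying $G$ to $(H-z)u'_\alpha$ and restricting to $S$ gives
$$(\lambda'_\alpha-z)(Gu'_\alpha)_S=-G_{SS}\,(h_i^Tu'_\alpha)_{i\in S}.$$
We have $\|Ge_i\|\prec n^{1/6}$, $G_{SS}=-I+o_{\mathbb P}(1)$ and $\lambda'_\alpha-z=O_{\mathbb P}(n^{-2/3})$. Replacing $u'_\alpha$ by $\iota_\alpha u_\alpha$ on the left therefore yields
$$\sqrt n\,u_\alpha(i)=\iota_\alpha\sqrt n\,h_i^Tu'_\alpha+o_{\mathbb P}(1),\qquad i=1,2 .$$

*The empirical law.* Condition on the minor and discard the negligible entry $H_{12}$. The variables $\sqrt n\,h_i^Tu'_\alpha$ and $\delta_i/\varsigma$ are then sums of independent terms whose fourth moments add up to $O_\prec(1/d)$. They are independent for $i=1$ and $i=2$.

By Lyapunov's theorem, the first $k$ coordinates of $\omega_1$ and $\omega_2$ converge to independent standard Gaussians. By exchangeability, the empirical law of these coordinates converges in probability to the Gaussian law. Their second moments are exactly $1$, so the empirical mean $n^{-1/2}\mathbf 1^Tu_\alpha$ tends to $0$.

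The conditional covariance of $\sqrt n\,h_i^Tu'_\alpha$ and $\delta_i/\varsigma$ is $O(n^{-1/2}|\mathbf 1^Tu'_\alpha|)$, which now tends to $0$. The same argument therefore applies to all $k+1$ coordinates. Since $\mathbb E\|\omega_1\|^2\to k+1$, the variables $\|\omega_1\|^2$ are uniformly integrable. So the expected squared $2$-Wasserstein distance from $\frac1n\sum_i\delta_{\omega_i}$ to the standard Gaussian law tends to $0$.

*Coupling.* Draw $n$ independent standard Gaussian vectors in $\mathbb R^{k+1}$. Match them to the $\omega_i$ with least total squared distance, breaking ties uniformly, and let $\omega'_i$ be the vector matched to $\omega_i$. Given the spectrum and the Gaussian sample, the pairs $(\omega_i,\omega'_i)$ are exchangeable. Thus the $\omega'_i$ are i.i.d. Gaussian and independent of the spectrum, and $\mathbb E\|\omega_1-\omega'_1\|^2\to0$.

Set $g^n_\alpha=\sum_iV_i\,\omega'_i(\alpha)$ and $\gamma_i=\omega'_i(k+1)$. Both approximations follow from Lemma 19(a), applied to the coordinates of $\omega_i-\omega'_i$, and from $\frac1n\sum_i\gamma_i=O_{\mathbb P}(n^{-1/2})$. Finally, let $k$ grow slowly with $n$, and draw the remaining $g^n_\alpha$ independently. ∎

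## 6 Proofs of Main Results

### 6.1 The Resolvent Along the Spikes

With $\eta_T=Tn^{-2/3}$, define
$$\Gamma=\operatorname{Re}\big(V^TG(\mathcal L+\mathrm i\eta_T)V-\sqrt{\mathrm i\eta_T}\,I\big),\qquad \mathcal G_n(\zeta)=n^{1/3}\big(V^TG(\mathcal L+n^{-2/3}\zeta)V-\Gamma\big).$$

**Lemma 16.** (a) If $n^{-2/3}\ll\eta\ll1$, then
$$V^TG(\mathcal L+\mathrm i\eta)V=\big(-\theta_c^{-1}+\sqrt{\mathrm i\eta}\big)I-\Xi_n+o_{\mathbb P}(s_n+\sqrt\eta).$$

(b) We have $\Gamma=-\theta_c^{-1}I-\Xi_n+o_{\mathbb P}(s_n+n^{-1/3})$.

(c) For fixed $y\ge1$, we have $\limsup_n\mathbb E\|\mathcal G_n(\mathrm iy)-\sqrt{\mathrm iy}\,I\|\le Cy^{-1/4}$.

**Proof.** Let $\eta=yn^{-2/3}=o(1)$ with $y\ge1$, and decompose
$$V^TGV=mI+\sum_iC_iG_{ii}+\mathsf R,\qquad \mathsf R=\sum_{i\ne j}V_iG_{ij}V_j^T. \tag{6.1}$$
We have $\mathbb E\operatorname{Im}m\le C\sqrt\eta$, by Proposition 11 if $y\le T$ and by Lemma 9(c) otherwise. Lemma 19(b), the Ward identity and (5.2) then give
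$$\mathbb E\|\mathsf R\|^2+\mathbb E|F_i|^2\le Cn^{-2/3}y^{-1/2}. \tag{6.2}$$
Because $\sum_iC_i=0$, we may subtract from $G_{ii}$ in (6.1) any quantity that does not depend on $i$.

Suppose $y\to\infty$. By (5.3), w.o.p.
$$G_{ii}+1/\chi=(1+o(1))(\xi_i+\rho_i),\qquad \xi_i=-\delta_i+\mathsf D_i(G^i+I)-H_{ii}+F_i .$$
By (5.2), Lemma 10(a) and (6.2), it follows that $\|G_{ii}+1/\chi+\delta_i\|_2=o(\varsigma+n^{-1/3})$. Lemmas 19(a) and 15 give
$$V^TGV=mI-\Xi_n+o_{\mathbb P}(s_n+n^{-1/3}).$$
By Proposition 11 and Lemma 9(c), the quantity $m+1/\theta_c-\sqrt{\mathrm i\eta}$ is $o_{\mathbb P}(\sqrt\eta)$, and it is $o_{\mathbb P}(n^{-1/3})$ when $y=T$. This proves (a) and (b).

For (c), subtract the real part of (6.1) at $T$ from (6.1) at $y$. Proposition 11 and (6.2) control the first and third terms. For the second, (5.3) gives
$$\Delta G_{ii}=G_{ii}(y)G_{ii}(T)\,(\Delta\chi+\Delta D_i+\Delta F_i+\Delta\rho_i).$$
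By (5.5) and (6.2),
$$\|\Delta G_{ii}-\Delta\chi\|_2\le Cn^{-1/3}y^{-1/4}+O_\prec(\phi\Psi),$$
and $\phi\Psi=n^{-1/3}\phi^{3/4}$. The same bound holds if every quantity at $T$ is replaced by its complex conjugate, since $\operatorname{Im}G^S_{jj}\prec\Psi$. Average the two versions and apply Lemma 19(a). ∎

**Proposition 17.** The limit (2.3) exists almost surely, and
$$\big((\mathfrak a^n_\alpha)_\alpha,\ (\sqrt nV^Tu_\alpha)_\alpha,\ \mathcal G_n\big)\Rightarrow\big((\mathfrak a_\alpha)_\alpha,\ (g_\alpha)_\alpha,\ \mathcal G\big),$$
with locally uniform convergence of functions on the upper half-plane. If $n^{1/3}\Xi_n\Rightarrow\Xi$, the convergence is joint and $\Xi$ is independent of the rest. Almost surely, $\mathcal G(\mathrm iy)-\sqrt{\mathrm iy}\,I\to0$ along $y=2^k$, and all eigenvalues of $\mathcal G(x)$ tend to $+\infty$ as $x\to+\infty$.

**Proof.** The function $\mathcal G_n$ is a matrix Herglotz function (see Appendix A.3), with measure $\sum_\alpha nV^Tu_\alpha u_\alpha^TV\,\delta_{\mathfrak a^n_\alpha}$. Lemma 16(c) at $y=1$ gives tightness. Let $\mathcal G$ denote any subsequential limit. By Lemmas 9(b) and 15, its measure is $\sum_\alpha g_\alpha g_\alpha^T\delta_{\mathfrak a_\alpha}$, with the stated independence.

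By Fatou's lemma, $\mathbb E\|\mathcal G(\mathrm iy)-\sqrt{\mathrm iy}\,I\|\le Cy^{-1/4}$. This is summable over $y=2^k$, so the difference tends to $0$ almost surely along that sequence. In particular, the linear term in (A.1) vanishes. Taking $\zeta'=\mathrm iy$ in (A.1) now gives (2.3). So the limit is a fixed function of $(\mathfrak a_\alpha,g_\alpha)_\alpha$, and the whole sequence converges.

For $\mathfrak a\le y/5$, direct calculation gives
$$\frac1{\mathfrak a-4y}\ge\operatorname{Re}\frac1{\mathfrak a-\mathrm iy}-\frac12\operatorname{Im}\frac1{\mathfrak a-\mathrm iy}.$$
Hence, for large $y=2^k$,
$$\mathcal G(4y)\succeq\operatorname{Re}\mathcal G(\mathrm iy)-\tfrac12\operatorname{Im}\mathcal G(\mathrm iy)=\tfrac12\sqrt{y/2}\,I+o(1).$$
Since $\mathcal G$ is increasing on $(\mathfrak a_1,\infty)$, the last claim follows. ∎

### 6.2 Critical Window Proofs

Set $\mathbf w_n=-n^{1/3}(\Theta^{-1}+\Gamma)$ and $\zeta^n_j=n^{2/3}(\lambda_j(X)-\mathcal L)$. By Lemma 16(b),
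$$\mathbf w_n=n^{1/3}(\theta_c^{-1}I-\Theta^{-1})+n^{1/3}\Xi_n+o_{\mathbb P}(1+\sigma_n). \tag{6.3}$$
Let $\lambda=\mathcal L+n^{-2/3}x$ be real and not an eigenvalue of $H$. Count the positive eigenvalues of
$$\begin{pmatrix}H-\lambda&V\\V^T&-\Theta^{-1}\end{pmatrix}$$
using each of its two Schur complements. This gives
$$\#\{j:\zeta^n_j>x\}=\#\{\alpha:\mathfrak a^n_\alpha>x\}+n_-(\mathcal G_n(x)-\mathbf w_n). \tag{6.4}$$

Below we use Skorokhod representations, so that the convergence in Proposition 17 and that of $\mathbf w_n$ are almost sure. Then $\mathcal G_n$ and $\mathcal G_n'$ also converge locally uniformly on $\mathbb R\setminus\{\mathfrak a_\alpha\}$.

**Proof of Theorem 4.** First suppose that all $w_a$ are finite. Then $\mathbf w_n\to\mathbf w=\operatorname{diag}(w_a)+\Xi$ by (6.3). The function $\det(\mathcal G-\mathbf w)$ is meromorphic and is nonzero for large real $x$. So outside a discrete set of $x$, the right side of (6.4) converges to the right side of (2.4).

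This limit is nonincreasing in $x$, as a limit of nonincreasing functions. It vanishes for large $x$ by Proposition 17, and it diverges as $x\to-\infty$. Hence (2.4) defines the points $\Lambda_j(\mathbf w)$, and $\zeta^n_j\to\Lambda_j(\mathbf w)$.

In general, multiply row and column $a$ of $\mathcal G_n(x)-\mathbf w_n$ by $|(\mathbf w_n)_{aa}|^{-1/2}$ for each $a\notin\mathcal I$. This preserves $n_-$. The resulting matrix converges to a block diagonal matrix, consisting of the block indexed by $\mathcal I$ and a diagonal sign matrix with $r_+$ negative entries. The same argument now applies with the count shifted by $r_+$. ∎

**Proof of Theorems 1 and 2(a).** Let $r=1$ and suppose that $\mathbf w_n$ converges to a finite, possibly random, limit $\mathbf w$. As above, $\zeta^n_j\to\Lambda_j(\mathbf w)$. Since every $g_\alpha$ is nonzero, this limit lies strictly between $\mathfrak a_j$ and $\mathfrak a_{j-1}$. The eigenvector $u_j(X)$ is therefore proportional to $G(\lambda_j(X))v$, and
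$$n^{1/3}\langle u_j(X),v\rangle^2=\frac{n^{1/3}}{\theta^2\,v^TG(\lambda_j(X))^2v}=\frac1{\theta^2\,\mathcal G_n'(\zeta^n_j)}. \tag{6.5}$$
Here $\theta\to1$, because $\Gamma\to-1$ and $\mathbf w_n$ is bounded. Thus $\mathcal P_n\to\mathrm{BBP}(\mathbf w)$.

For Theorem 1, take $\hat\theta=-1/\Gamma$. Then $\mathbf w_n=n^{1/3}(1/\hat\theta-1/\theta)\to w$. The two expansions of $\hat\theta$ follow from Lemmas 15 and 16(b), together with $\frac1n\sum_i\delta_i=O_{\mathbb P}(n^{-1/2})$.

For Theorem 2(a), formula (6.3) gives $\mathbf w=w+\sigma Z$. ∎

**Proof of Theorem 2(b).** Sufficiency is part (a). For necessity, suppose that $\mathcal P_n\Rightarrow\mathrm{BBP}(w)$. Pass to any subsequence along which $\mathbf w_n\to\mathbf w\in[-\infty,\infty]$ jointly with the convergence in Proposition 17.

On $\{\mathbf w=+\infty\}$, formula (6.4) gives $\zeta^n_1\to\infty$. On $\{\mathbf w=-\infty\}$ it gives $\zeta_1^n\to\mathfrak a_1$, so the first overlap in (6.5) tends to $0$. Neither outcome occurs under $\mathrm{BBP}(w)$. Hence $\mathbf w$ is almost surely finite, and $\mathrm{BBP}(\mathbf w)$ has the same law as $\mathrm{BBP}(w)$.

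We claim that $\mathbf w$ is a fixed measurable function of the sequence $\mathrm{BBP}(\mathbf w)$. The Herglotz function $f=-1/(\mathcal G-\mathbf w)$ has measure $\sum_j\mathcal G'(\Lambda_j)^{-1}\delta_{\Lambda_j}$, and $f(\mathrm iy)\to0$ along $y=2^k$. By (A.1), the sequence determines $f$. It then determines
$$\mathbf w=\lim_{y=2^k\to\infty}\big(\sqrt{\mathrm iy}+1/f(\mathrm iy)\big).$$

Consequently $\mathbf w=w$ almost surely, so $\mathbf w_n\to w$ in probability. By (6.3),
$$\mathbf w_n=n^{1/3}(\theta_c^{-1}-\theta^{-1})+\sigma_nZ_n+o_{\mathbb P}(1+\sigma_n).$$
This can converge to the constant $w$ only if $\sigma_n\to0$ and $n^{1/3}(\theta-\theta_c)\to w$. ∎

### 6.3 Wide Window Proof

**Proof of Theorem 3.** Consider the Herglotz function
$$f_n(\zeta)=t_n^{-1}\big(\theta^{-1}+v^TG(\mathcal L+t_n^2\zeta)v\big).$$
For each fixed $y>0$, Lemma 16(a) gives $f_n(\mathrm iy)=\sqrt{\mathrm iy}-w-\sigma Z_n+o_{\mathbb P}(1)$. Also $(\lambda_1-\mathcal L)/t_n^2\to0$ in probability, by Lemma 9(b).

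Put $w'=w+\sigma Z$. In a Skorokhod representation, compactness and the identity theorem give $f_n\to\sqrt\zeta-w'$ on the upper half-plane. The convergence extends, with derivatives, to $(0,\infty)$.

By Lemma 15, $\langle u_1,v\rangle\ne0$ with probability tending to one, and then $\lambda_1(X)>\lambda_1$. Let $\zeta_n=(\lambda_1(X)-\mathcal L)/t_n^2$. For fixed $x>0$ and large $n$, formula (6.4) shows that $\zeta_n>x$ exactly when $f_n(x)<0$. Hence $\zeta_n\to(w')_+^2$. As in (6.5),
$$\frac{\langle u_1(X),v\rangle^2}{t_n}=\frac1{\theta^2f_n'(\zeta_n)}.$$

If $w'>0$, this converges to $2w'$. Suppose $w'\le0$. Since $f_n'$ decreases to the right of the spectrum, we have $\limsup_n1/f_n'(\zeta_n)\le\lim_n 1/f_n'(x)=2\sqrt x$ for every $x>0$. So the limit is $0$. ∎

## A Appendix

### A.1 Fluctuation Averaging

**Lemma 18.** Let $U_i$ be square-integrable functions of $H$, indexed by a subset of $[n]$. For distinct $i,j$ in this subset, let $U_i^j$ be a function of $H^{(j)}$. Then
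$$\Big\|\frac1n\sum_i(U_i-\mathbb E_iU_i)\Big\|_2^2\le\frac1n\max_i\|U_i\|_2^2+\max_{i\ne j}\|U_i-U_i^j\|_2^2 .$$

**Proof.** The operators $\Pi_i=1-\mathbb E_i$ are commuting orthogonal projections on $L^2$, and $\Pi_jU_i^j=0$. So for $i\ne j$,
$$\langle\Pi_iU_i,\Pi_jU_j\rangle=\big\langle\Pi_i\Pi_j(U_i-U_i^j),\ \Pi_i\Pi_j(U_j-U_j^i)\big\rangle .$$
Expand the square and apply the Cauchy–Schwarz inequality. ∎

### A.2 Sums of Exchangeable Variables

**Lemma 19.** (a) If $(U_i)$ is exchangeable and $c\in\mathbb R^n$, then
$$\Big\|\sum_ic_iU_i\Big\|_2^2\le\big(2\|c\|^2+(c^T\mathbf 1)^2\big)\|U_1\|_2^2 .$$

(b) Let $B$ be a random symmetric matrix whose law is invariant under simultaneous permutations of rows and columns. If $x,x'$ are real unit vectors with $x^T\mathbf 1$ and $x'^T\mathbf 1$ bounded, then $\|\sum_{i\ne j}x_iB_{ij}x'_j\|_2\le C\|B_{12}\|_2$.

**Proof.** Part (a) follows by expanding the square. In (b), the expectation $\mathbb EB_{ij}\overline{B_{kl}}$ depends only on which indices coincide, and its modulus is at most $\|B_{12}\|_2^2$. By inclusion–exclusion, the sum of $x_ix'_jx_kx'_l$ over a given coincidence pattern is a bounded combination of products of sums $\sum_ix_i^a(x_i')^b$ with $a+b\ge1$. Each of these sums is bounded. ∎

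### A.3 Herglotz Functions

A matrix Herglotz function is an analytic map $f$ from the upper half-plane to complex symmetric matrices with $\operatorname{Im}f\succeq0$. We use the following classical facts, which reduce to the scalar case by polarization; see, for example, [AW15].

There is a unique positive matrix-valued measure $\nu$, the measure of $f$, such that
$$f(\zeta)-f(\zeta')=B(\zeta-\zeta')+\int\Big(\frac1{x-\zeta}-\frac1{x-\zeta'}\Big)\,d\nu(x),\qquad B=\lim_{y\to\infty}\frac{f(\mathrm iy)}{\mathrm iy}. \tag{A.1}$$
A family of such functions that is bounded at one point is precompact for locally uniform convergence. If $f_n\to f$, then $\nu_n\to\nu$ vaguely. In that case the convergence, with derivatives, extends locally uniformly to every open real interval on which $\nu_n$ vanishes for all large $n$.
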